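## A SHORT PROOF OF ERGODICITY FOR STOCHASTIC SEARCH IN A BOUNDED CONVEX DOMAIN

Claude

*Autonomous unpublished manuscript*

**1.** Borovkov [4] carried over to $R^m$ a random motion that Lalley and Robbins [9] had used as a search strategy in a plane convex region. A point crosses the region along straight lines and leaves the boundary according to the cosine law. Borovkov's theorem says that this motion and the chain of its reflection points are ergodic, with uniform stationary distributions. One trajectory therefore estimates both volume and surface integrals.

This note gives a short proof of that theorem, with two necessary corrections to its statement, which are explained in Section 2. The geometry comes from the formula for a solid angle, and the convergence comes from a telescoping sum of squares. The only result taken from ergodic theory is Birkhoff's theorem. The boundary need not be smooth.

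Let $\Omega\subset R^m$, $m\ge2$, be a nonempty bounded open convex set of diameter $d$. Write $\mu$ for Lebesgue measure, $\nu_0$ for area on $\partial\Omega$, $\nu=\nu_0/\nu_0(\partial\Omega)$, and $\lambda$ for area on the unit sphere $S$. Let $\Sigma$ be the set of boundary points $x$ with a unique inner unit normal $n_x$. Convex functions are differentiable almost everywhere, so $\nu(\Sigma)=1$. For a $C^1$ boundary, $\Sigma=\partial\Omega$. All functions below are Borel.

From $x\in\Sigma$ the point departs in a direction $v$ drawn, independently of the past, from the distribution

$$(1)\qquad C_m\,(n_x,v)\,\lambda(dv)\quad\text{on }\{v\in S:(n_x,v)>0\},\qquad C_m=\pi^{(1-m)/2}\,\Gamma\big(\tfrac{m+1}2\big).$$

It travels at unit speed until it meets the boundary again, and then the rule is repeated. Let $X(t)$ be its position at time $t$, and let $P_0,P_1,\dots$ be the boundary points visited, at times $0=T_0<T_1<\cdots$. Put

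$$b_m=C_m\lambda(S)=2\pi^{1/2}\,\Gamma\big(\tfrac{m+1}2\big)\big/\Gamma\big(\tfrac m2\big).$$

**Theorem.** *Let $\Omega$ be as above, and let the motion start at any $P_0\in\Sigma$.*

(a) *The chain $\{P_n\}$ has the unique stationary distribution $\nu$, and the law of $P_n$ tends to $\nu$ in total variation. For every $g\in L^1(\nu)$, $n^{-1}\sum_{i=1}^n g(P_i)\to\int g\,d\nu$ a.s.*

(b) *The process $X$ has a stationary version in which $X(t)$ is uniform on $\Omega$. If $f$ is integrable on $\Omega$, and a.s. integrable along the first segment $P_0P_1$, then almost surely*

$$(2)\qquad \lim_{n\to\infty}\frac1n\int_0^{T_n}f(X(s))\,ds=\frac{b_m}{\nu_0(\partial\Omega)}\int_\Omega f\,d\mu,$$

$$(2')\qquad \lim_{t\to\infty}\frac1t\int_0^{t}f(X(s))\,ds=\frac1{\mu(\Omega)}\int_\Omega f\,d\mu .$$

(c) *As $t\to\infty$, the law of $X(t)$ tends in total variation to the uniform distribution on $\Omega$.*

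Parts (a) and (b) are the theorem of [4], with the ergodicity of $X$ understood through time averages, as it is used there. Their whole proof is Section 3. Part (c), proved in Section 4, covers the stronger meaning of the word "ergodic".

**Remark.** The symmetric transition density (5) below is well known [3, 5], and (7) is a form of Cauchy's mean chord formula [5, Theorem 2.6]. The simplification lies in the passage from these formulae to convergence. My copy of [4] does not include its proof, so the comparison is with later work.

Comets, Popov, Schütz and Vachkovskaia [5] verify Doeblin's condition for the chain and then construct a coupling in continuous time. They obtain more than is claimed here, including exponential rates and nonconvex domains. For polytopes, Janković, Chalkis, Tsigaridas and Fisikopoulos [8] use positivity of the two-step density, as we do, and then apply the limit theory of Harris recurrent chains. In continuous time there are also the Markov renewal theorem [1] and the theory of partially integral semigroups [10]. The proof below needs no minorization, recurrence theory, coupling or renewal theorem.

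Its devices have familiar origins. The sum of squares is the Dirichlet form identity for reversible chains. Its continuous-time form is the quadratic case of the Darrozès–Guiraud inequality of kinetic theory, where dissipation is a standard route to equilibrium (see e.g. [2]). The group of periods in Section 4 is borrowed from renewal theory [7, Chapter XI], and the stationary version is the usual Palm construction [11, Chapter 8].

**2.** Two points in the statement of [4] have to be corrected.

First, the constant printed there is $\frac m2 b_m$, which is right only for $m=2$. For the unit ball in $R^3$ it would make the mean length of a segment equal to the diameter $2$, whereas (1) gives $4/3$. Our constant agrees with [5].

Second, the proviso about the first segment cannot be omitted when the starting point is arbitrary. The function $f(w)=|w-P_0|^{-1}$ is integrable on $\Omega$, but its integral along $P_0P_1$ is always infinite. The proviso asks only that the left side of (2) be made of finite integrals. By (6) and (7) below, it holds automatically for $\nu$-almost every $P_0$, and also for every $P_0$ near which $f$ is bounded.

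**3.** *Proof of* (a) *and* (b). We write $\mathbf P_x,\mathbf E_x$ when $P_0=x$, and $\mathbf P,\mathbf E$ when $P_0$ has law $\nu$. For $x\in\Sigma$, let $H_x=\{y:(n_x,y-x)>0\}$. This is an open half-space containing $\Omega$.

*Solid angles.* Let $w\in\Omega\cup\Sigma$. A ray from $w$ that enters $\Omega$ in direction $v$ leaves it at exactly one point $y$, which depends continuously on $v$. The solid angle formula, that is, the change of variables $v=(y-w)/|y-w|$, reads

$$(3)\qquad \lambda(dv)=\omega(w,y)\,\nu_0(dy),\qquad \omega(w,y)=\frac{(n_y,w-y)}{|w-y|^m}.$$

If $w\in\Omega$, all directions and all boundary points occur. This gives Gauss's integral

$$(4)\qquad \int_{\partial\Omega}\omega(w,y)\,\nu_0(dy)=\lambda(S).$$

If $w=x\in\Sigma$, the directions that occur are those in (1), and $y$ ranges over $\partial\Omega\cap H_x$. By (1) and (3), the chain has the transition density

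$$(5)\qquad k(x,y)=C_m\,\nu_0(\partial\Omega)\,\frac{(n_x,y-x)\,(n_y,x-y)}{|x-y|^{m+1}}$$

with respect to $\nu$. In particular, it stays in $\Sigma$ a.s. Since $k$ is symmetric, $\nu$ is stationary. Also, $k(x,y)>0$ for $y\in\Sigma\cap H_x$, because the open segment $xy$ then lies in $\Omega\subset H_y$.

For $f\ge0$, formula (1) and polar coordinates $w=x+sv$ give

$$(6)\qquad \mathbf E_x\int_0^{T_1}f(X(s))\,ds=C_m\int_\Omega f(w)\,\omega(w,x)\,\mu(dw).$$

Integrating over $x$ and using (4), we get

$$(7)\qquad \mathbf E\int_0^{T_1}f(X(s))\,ds=\frac{b_m}{\nu_0(\partial\Omega)}\int_\Omega f\,d\mu .$$

*A sum of squares.* For $x,y\in\Sigma$, the open convex set $H_x\cap H_y$ contains $\Omega$ and is unbounded, since $m\ge2$. It therefore meets $\partial\Omega$ in a nonempty relatively open set, which has positive area. Hence the density of $(P_0,P_2)$ under $\mathbf P$ is positive everywhere:

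$$(8)\qquad \int k(x,z)\,k(y,z)\,\nu(dz)>0 .$$

Let $Kg(x)=\int k(x,y)g(y)\,\nu(dy)$. Take a bounded $g$ and put $g_n=K^ng$. As $K$ is self-adjoint in $L^2(\nu)$,

$$\mathbf E\big(g_n(P_0)-g_n(P_2)\big)^2=2\|g_n\|_2^2-2\|g_{n+1}\|_2^2 .$$

The right sides have a finite sum, so $g_n(P_0)-g_n(P_2)\to0$ a.s. By (8), this means that $g_n(x)-g_n(y)\to0$ for $\nu\otimes\nu$-almost all $(x,y)$. Since $\int g_n\,d\nu=\int g\,d\nu$, bounded convergence yields

$$(9)\qquad K^ng\to\int g\,d\nu\quad\text{in }L^1(\nu).$$

The operator $K$ is a contraction of $L^1(\nu)$, so (9) extends to all integrable $g$. For $g=k(x,\cdot)$, the function $K^ng$ is the density of $P_{n+1}$ under $\mathbf P_x$. This proves convergence in total variation, and with it the uniqueness of the stationary distribution.

*Averages.* Under $\mathbf P$ the stationary sequence $\{P_n\}$ is ergodic. Indeed, if $B$ is a shift-invariant event, then $h(x)=\mathbf P_x(B)$ satisfies $Kh=h$, so $h$ is a.e. constant by (9). Thus $\mathbf P(B\mid P_0,\dots,P_n)=h(P_n)=\mathbf P(B)$ for all $n$, and $B$ is independent of itself.

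We may assume $f\ge0$. The integral $\xi_i=\int_{T_i}^{T_{i+1}}f(X(s))\,ds$ is a fixed function of $(P_i,P_{i+1})$, with mean (7). By Birkhoff's theorem, the averages of $g(P_i)$ and of $\xi_i$ over $1\le i\le n$ converge $\mathbf P$-a.s. to their means. The same holds $\mathbf P_x$-a.s. for every $x\in\Sigma$, because the law of $(P_1,P_2,\dots)$ under $\mathbf P_x$ has the density $k(x,P_1)$ with respect to its law under $\mathbf P$. This completes (a). Adding the finite term $\xi_0$ gives (2).

Taking $f=1$ shows that $T_n/n\to\mathbf ET_1>0$. For $T_n\le t<T_{n+1}$, the integral over $[0,t]$ lies between those over $[0,T_n]$ and $[0,T_{n+1}]$, so (2′) follows.

*The stationary version.* Let $\Phi$ be a bounded functional of the path, and put $\varphi(s)=\Phi(X(s+\cdot))$. For $t\ge0$,

$$\int_0^{T_1}\varphi(t+s)\,ds-\int_0^{T_1}\varphi(s)\,ds=\int_0^t\varphi(T_1+s)\,ds-\int_0^t\varphi(s)\,ds .$$

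Under $\mathbf P$ the right side has mean zero, since $X(T_1+\cdot)$ has the law of $X$. Hence $\Phi\mapsto\mathbf E\int_0^{T_1}\varphi(s)\,ds\big/\mathbf ET_1$ defines a stationary law for the motion, started partway along a segment. By (7), its one-dimensional distributions are uniform on $\Omega$. ∎

**4.** For (c) we use the same sum of squares, now with a time variable. Periodicity in time is excluded by travelling along a chord and back.

**Lemma.** *Let $u_x(t)$, $x\in\Sigma$, $t\in R$, be a bounded function which is Lipschitz in $t$. Suppose that $u_x(t)=\mathbf E_x\,u_{P_1}(t-T_1)$ for all $x$ and all $t>t_0$. Then, for $\nu\otimes\nu$-almost all $(x,y)$,*

$$\lim_{t\to\infty}\big(u_x(t+s)-u_y(t)\big)=0\quad\text{for every }s\in R .$$

*Proof.* Under $\mathbf P$, the variable $u_{P_0}(t)$ is the conditional mean of $u_{P_1}(t-T_1)$ given $P_0$, and it has the same law as $u_{P_1}(t)$. So for every $r>t_0$,

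$$\mathbf E\int_{t_0}^r\big(u_{P_1}(t-T_1)-u_{P_0}(t)\big)^2dt=\mathbf E\int_{t_0}^r\big(u_{P_1}(t-T_1)^2-u_{P_1}(t)^2\big)\,dt\le d\,\sup u^2 .$$

A square integrable Lipschitz function tends to zero at infinity. Thus, for almost all $(x,y)$ with $k(x,y)>0$,

$$(10)\qquad u_y(t-|x-y|)-u_x(t)\to0 .$$

By symmetry, (10) also holds with $x$ and $y$ exchanged. The two relations together show that $2|x-y|$ belongs to

$$G_x=\{s:\ u_x(t+s)-u_x(t)\to0\},$$

which is a subgroup of $R$, closed by the Lipschitz property.

For almost every $x$, then, $G_x$ contains $2|x-y|$ for almost all $y\in\partial\Omega\cap H_x$, and hence for all such $y$. These points form a continuous image of a hemisphere, so the numbers $2|x-y|$ fill an interval. The interval is a single point only if $\Omega$ is a half-ball with centre $x$, which happens for at most one $x$. Therefore $G_x=R$ for almost every $x$.

Now (10) gives the assertion for almost all pairs with $k(x,y)>0$. By (8) and Fubini's theorem, almost any two points are linked by two such pairs through a third point. ∎

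*Proof of* (c). Let $P_0=x$. We first check that $(P_2,T_2)$ has a density $q$ with respect to $\nu(dy)\,dt$. Given $P_2=y$, the point $P_1$ has a density, and $T_2=L(P_1)$ with $L(z)=|z-x|+|z-y|$. The gradient of $L$ along $\partial\Omega$ at $P_1$ is the tangential part of the difference between the incoming and outgoing directions. It vanishes only for a mirror reflection, which has probability zero. By the coarea formula [6, Section 3.4], the gradient of a Lipschitz function vanishes a.e. on the inverse image of any null set. Hence $T_2$ has a conditional density, as required.

For $t>2d$, $X(t)$ is the position of a motion launched from a random place and time with density $q$. Replacing $q$ by another probability density on $\Sigma\times[0,2d]$ changes the law of $X(t)$ by at most the $L^1$ distance between the densities. So we may assume that $q$ is Lipschitz on $\Sigma\times R$ and vanishes for $t\notin[0,2d]$.

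By the symmetry of $k$, the place and time of the $n$th reflection after the launch have density $\mathbf E_y\,q(P_n,t-T_n)$ at $(y,t)$. The sum

$$u_y(t)=\sum_{n\ge0}\mathbf E_y\,q(P_n,t-T_n)$$

satisfies the equation of the Lemma for $t>2d$. To check the other hypotheses, note that by (6), for every $y\in\Sigma$,

$$\mathbf E_yT_1\ge c:=C_m\,d^{-m}\int_\Omega\operatorname{dist}(w,\partial\Omega)\,\mu(dw)>0 .$$

The segments that begin in a time interval of length $2d$ have total length at most $3d$, so their mean number is at most $3d/c$. Thus $u$ inherits from $q$ both boundedness and the Lipschitz property in $t$.

Decompose according to the last reflection before time $t>2d$ and apply (6). This shows that $X(t)$ has the density

$$p_t(w)=C_m\int u_y(t-|w-y|)\,\omega(w,y)\,\nu(dy).$$

Fix $z$ such that the conclusion of the Lemma holds for $(y,z)$ for almost all $y$. By (4) and dominated convergence,

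$$p_t(w)-\frac{b_m}{\nu_0(\partial\Omega)}\,u_z(t)\to0$$

boundedly on $\Omega$. The subtracted term does not depend on $w$, and $\int p_t\,d\mu=1$, so that term tends to $1/\mu(\Omega)$. Hence $p_t\to1/\mu(\Omega)$ in $L^1(\mu)$. ∎
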